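# Every signal is determined by its Gabor transform magnitudes on almost every fine lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** No lattice allows all square-integrable signals to be recovered from the magnitudes of their Gabor transforms, and on each lattice the counterexamples are dense. We prove that this obstruction disappears when the signal is fixed before the lattice. There is an absolute constant $a_0>0$ such that *every* $f\in L^2(\mathbb R)$ is determined, up to global phase and among all of $L^2(\mathbb R)$, by its Gabor transform magnitudes on $a\mathbb Z^2$ for *almost every* $a\in(0,a_0)$. The same holds for almost every fine lattice, and for product lattices in all dimensions. The exceptional parameters may be dense, but they have small Hausdorff dimension. The proof shows that every counterexample on a fine lattice arises, up to exponentially small errors, by conjugating the coefficients of an exponential polynomial.

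## 1 Introduction

*Gabor phase retrieval* asks for the recovery of $f\in L^2(\mathbb R)$ from the modulus of

$$\mathcal Gf(x,\omega)=2^{1/4}\int_{\mathbb R}f(t)e^{-\pi(t-x)^2}e^{-2\pi it\omega}\,dt .$$

At best, $f$ can be found up to a unimodular constant, and we write $f\sim g$ if $f$ and $g$ differ by such a factor. In practice the measurements are taken on a lattice $\Lambda$. Following [1], the *counterexamples* on $\Lambda$ are the elements of

$$\mathfrak C(\Lambda)=\{f\in L^2(\mathbb R): |\mathcal Gf|=|\mathcal Gg|\text{ on }\Lambda\text{ for some }g\in L^2(\mathbb R),\ g\not\sim f\}.$$

We say that $f$ is *determined on* $\Lambda$ if $f\notin\mathfrak C(\Lambda)$. Two lines of earlier work form the background of this paper.

- *Each lattice fails for many signals.* Alaifari and Wellershoff [2] showed that $\mathfrak C(\Lambda)$ is never empty, and Grohs and Liehr [3, 4] extended this to arbitrary windows. Alaifari, Bartolucci, Steinerberger and Wellershoff [1] proved that $\mathfrak C(\Lambda)$ is dense. They also found counterexamples for which the continuous problem is uniformly stable on large discs. A single signal can be a counterexample on arbitrarily fine lattices [5].

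- *Uniqueness has mostly been restored by changing the problem.* One can confine both $f$ and $g$ to a subspace [6], use several windows [7, 8], or sample on irregular sets [9, 10]. With one window, a lattice and unrestricted $g$, the known uniqueness theorems concern special signals. They cover the Gaussian [1] and, by work of Wellershoff [11], signals whose Bargmann transform has exponential type. In the latter case the mesh must shrink as the type grows.

In the negative results, the signal is built after the lattice has been chosen. This suggests reversing the order.

**Question 1.** Is an arbitrary $f\in L^2(\mathbb R)$ determined on some lattice? If so, can the lattice be chosen without knowing $f$, and with a density independent of $f$?

To our knowledge, even the first part was open. We answer both parts affirmatively. Our contributions are the following.

1. *Every signal is determined on almost every fine lattice.* There is an absolute $a_0>0$ such that, if $a$ is drawn uniformly from $(0,a_0)$, any given signal is determined on $a\mathbb Z^2$ with probability one. A random rotation works as well (Corollary 12).

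2. *The exceptional lattices form a thin set.* If $a_0$ is small in terms of $\varepsilon$, the exceptional dilations and rotations have Hausdorff dimension at most $\varepsilon$, for every signal (Theorem 11).

3. *The known construction accounts for all counterexamples.* On a fine lattice, every ambiguity comes from the multiplier construction of [1, 3] up to exponentially small errors (Theorem 5).

4. *The zeros of a counterexample encode the lattice.* A small collection of zeros of $\mathcal Gf$ fixes the sampling parameter with exponential accuracy (Sections 4 and 5). There are too few such collections to account for a positive measure of parameters.

Several tools are borrowed. We use Janssen's representation of the frame operator [12, Chapter 7], auxiliary functions as in transcendence theory, and Pólya peaks. The chain of approximants in Section 4 is in the spirit of Gonchar's work on fast rational approximation [13]. The map $\xi$ in Section 4.2 is the logarithmic map from the theory of amoebas [14].

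## 2 Preliminaries and main concepts

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $B(z,r)$ for a closed disc and $B_r=B(0,r)$. All lattices have rank two.

### 2.1 The Bargmann transform

Identify $(x,\omega)$ with $z=x-i\omega$. The Bargmann transform $\mathcal B$ maps $L^2(\mathbb R)$ unitarily onto the Fock space of entire functions, and

$$|\mathcal Gf(z)|=|\mathcal Bf(z)|e^{-\pi|z|^2/2}\le\|f\|_2;$$

see [12, Section 3.4].

Call a lattice *normalized* if it has covolume one and a basis $\mu_1,\mu_2$ with $|\mu_j|\le2$. Then $\operatorname{Im}(\bar\mu\lambda)\in\mathbb Z$ for all its points $\lambda,\mu$, and its nonzero points have modulus at least $1/2$. Until Section 5.2, $\Lambda$ is normalized.

Suppose that $f\neq0$ and $|\mathcal Gf|=|\mathcal Gg|$ on $a\Lambda$. We may assume $\|f\|_2,\|g\|_2\le1$. Then $F(z)=\mathcal Bf(az)$ and $G(z)=\mathcal Bg(az)$ satisfy, for any $t\ge\pi|a|^2/2$,

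$$F\not\equiv0,\qquad |F(z)|,|G(z)|\le e^{t|z|^2},\qquad |F|=|G|\text{ on }\Lambda. \tag{1}$$

### 2.2 Facts from complex analysis

We use three classical results.

- **Cartan's lemma** [15, Lecture 11]. If $P$ is monic of degree $n$, then $\{|P|<\eta^n\}$ is covered by at most $n$ discs whose radii sum to at most $2e\eta$.
- **Lelong's inequality** [16, §15]. A closed analytic curve in an open ball of radius $\varrho$ in $\mathbb C^2$, passing through the centre, has area at least $\pi\varrho^2$.
- **Bézout's theorem.** Two Laurent polynomials in two variables, of degree at most $N$, have at most $CN^2$ isolated common zeros in $(\mathbb C^*)^2$, counted with multiplicity.

**Lemma 1.** Let $k,r\ge1$. Let $U$ be holomorphic on $B_{8r}$ with $|U|\le1$ and $\max_{B_r}|U|\ge e^{-k}$. Let $z_1,\dots,z_n$ be its zeros in $B_{4r}$, with multiplicity.

(a) We have $n\le Ck$, and $-\log|U(z)|\le Ck+\sum_j\log(8r/|z-z_j|)$ on $B_{2r}$.

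(b) Every $H$ holomorphic on $B_{2r}$ satisfies $\max_{B_r}|H|\le e^{Ck}\max_{B_{2r}}|UH|$.

(c) For $X\ge1$, at most $Ck+Cr^2e^{-cX}$ points of $\Lambda\cap B_{2r}$ satisfy $|U|<e^{-Xk}$.

*Proof.* For (a), divide by the Blaschke product of the $z_j$ in $B_{8r}$, and apply the maximum principle and Harnack's inequality.

Averaging $\sum_j\log(8r/|\rho-|z_j||)$ over $\rho\in[r,2r]$ gives a circle $|z|=\rho$ on which $|U|\ge e^{-Ck}$. This proves (b).

For (c) we may assume $X\ge C$. Discard the at most $Ck$ lattice points within distance one of some $z_j$. At each remaining point in question, (a) and convexity give $\frac1n\sum_j8r/|\lambda-z_j|\ge e^{cX}$. The sum of the left side over these points is at most $Cr^2$. ∎

We refer to (b), applied after normalizing $U$, as *dividing by* $U$.

### 2.3 Exponential polynomials

For $\mu\in\Lambda$, the function $e_\mu(z)=e^{\pi\bar\mu z}$ is real on $\Lambda$. For a finite sum $A=\sum c_\mu e_\mu$, put

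$$\deg A=\max\{|\mu|:c_\mu\ne0\},\qquad\|A\|=\sum|c_\mu|,\qquad A^\#=\sum\overline{c_\mu}\,e_\mu .$$

Let $\mathcal P_N$ be the space of such sums of degree at most $N$. Its elements satisfy $|A(z)|\le\|A\|e^{\pi N|z|}$.

Since $A^\#=\overline A$ on $\Lambda$, the functions $HA$ and $HA^\#$ have equal moduli on $\Lambda$ for any $H$. The dense family of counterexamples in [1] has this form, with $A=1+i\gamma e_\mu$ and $\gamma>0$.

Write $[A,A']=AA'^\#-A^\#A'$. For any functions $U_1,U_2$,

$$U_1[A,A']=A'(AU_2-A^\#U_1)-A(A'U_2-A'^\#U_1). \tag{2}$$

Let $\mathcal F_\alpha$ be the Fock space with norm $\|H\|_\alpha^2=\alpha\int|H|^2e^{-\pi\alpha|z|^2}$. Its unit vectors $k_\mu=e^{-\pi|\mu|^2/(2\alpha)}e_\mu$ satisfy $|\langle k_\mu,k_{\mu'}\rangle|=e^{-\pi|\mu-\mu'|^2/(2\alpha)}$. Fix an absolute $\alpha_0>0$ such that $\sum_{\mu\ne0}e^{-\pi|\mu|^2/(2\alpha_0)}\le\frac12$. For $\alpha\le\alpha_0$, Schur's test gives

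$$\tfrac12\sum|b_\mu|^2\le\Big\|\sum b_\mu k_\mu\Big\|_\alpha^2\le\tfrac32\sum|b_\mu|^2. \tag{3}$$

**Lemma 2.** There is an absolute $C_0$ such that $\|A\|\le C_0N\max_{B_{C_0N}}|A|$ for all $N\ge1$ and $A\in\mathcal P_N$.

*Proof.* By (3) and Cauchy–Schwarz, $\|A\|\le CN\|A\|_{\alpha_0}$. For large $C_0$, the region $|z|>C_0N$ contributes at most $e^{-C_0N^2}\|A\|$ to $\|A\|_{\alpha_0}$. This term can be absorbed. ∎

## 3 Every counterexample is close to an elementary one

### 3.1 Functions that are almost real on the lattice

**Lemma 3.** Let $r\ge C$ and $1\le M\le\alpha_0r$. Let $H$ be holomorphic on $B_r$, with $|H|\le1$ there and $|\operatorname{Im}H|\le e^{-Mr}$ on $\Lambda\cap B_r$. Then some $A\in\mathcal P_M$ with real coefficients satisfies $|H-A|\le e^{-cMr}$ on $B_{cr}$.

*Proof.* Put $\alpha=M/r$. For a polynomial $T$, let $\mathcal ST=(\sqrt\alpha\,T(\lambda)e^{-\pi\alpha|\lambda|^2/2})_{\lambda\in\Lambda}\in\ell^2(\Lambda)$. The characters of $\mathbb C/\Lambda$ are $e^{\pi(\bar\mu z-\mu\bar z)}$ with $\mu\in\Lambda$. Poisson summation and the reproducing formula in $\mathcal F_\alpha$ therefore give

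$$\mathcal S^*\mathcal ST=\sum_\mu e^{-\pi|\mu|^2/(2\alpha)}W_\mu T,\qquad \mathcal S^*\overline{\mathcal ST}=\sum_\mu e^{-\pi|\mu|^2/(2\alpha)}\overline{T(\mu/\alpha)}\,k_\mu .$$

Here $W_\mu T(z)=k_\mu(z)T(z-\mu/\alpha)$ is unitary and preserves the closed span $\mathcal W$ of the vectors $k_\mu$.

The first identity shows that $\mathcal S$ is bounded and $\|\mathcal S^*\mathcal S-I\|\le\frac12$. By the Neumann series, $(\mathcal S^*\mathcal S)^{-1}$ preserves $\mathcal W$. The second identity then gives

$$E:=(\mathcal S^*\mathcal S)^{-1}\mathcal S^*\overline{\mathcal ST}\in\mathcal W,\qquad\|T-E\|_\alpha\le C\|\operatorname{Im}\mathcal ST\|.$$

Write $E=E_1+iE_2$, where $E_1,E_2\in\mathcal W$ have real coefficients. Since $\mathcal SE_2=\operatorname{Im}\mathcal SE$ and $\mathcal S$ is bounded below, also $\|T-E_1\|_\alpha\le C\|\operatorname{Im}\mathcal ST\|$.

Now let $T$ be the Taylor polynomial of $H$ of degree $n=\lfloor Mr/2\rfloor$. Then $|H-T|\le2^{-n}$ on $B_{r/2}$, and $|T(z)|\le(n+1)e^{\alpha|z|^2/4}$ everywhere. Hence $\|T\|_\alpha\le CMr$ and $\|\operatorname{Im}\mathcal ST\|\le e^{-cMr}$. It follows that $|H-E_1|\le e^{-cMr}$ on $B_{cr}$.

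Finally, $|k_\mu|\le e^{-\pi|\mu|r/4}$ on $B_{r/4}$ when $|\mu|>M$. By (3), deleting these terms from $E_1$ costs at most $e^{-cMr}$. ∎

**Proposition 4.** There is an absolute $c_1>0$ with the following property. Let $1/c_1\le M\le c_1r$, and let $U_1,U_2$ be holomorphic and bounded by one on $B_{8r}$. Assume that $\max_{B_r}|U_1|\ge e^{-c_1M^2}$, and that

$$\big||U_1|-|U_2|\big|\le e^{-4Mr}$$

at all but $c_1M^2$ points of $\Lambda\cap B_r$. Then there is $A\in\mathcal P_M$ with $\|A\|=1$ and

$$|AU_2-A^\#U_1|\le e^{-c_1Mr}\quad\text{on }B_{c_1r}.$$

*Proof.* Put $V_1=(U_1+U_2)/2$ and $V_2=i(U_1-U_2)/2$, so that $4\operatorname{Im}(V_2\overline{V_1})=|U_1|^2-|U_2|^2$. Changing the sign of $U_2$ only replaces $A$ by $iA$. We may thus assume that Lemma 1 applies to $V_1$ with $k=2c_1M^2$.

Call a point of $\Lambda\cap B_r$ *bad* if it is exceptional in the hypothesis or if $|V_1|<e^{-Mr}$ there. Lemma 1(c) and the bound $e^{-cX}\le CX^{-2}$ show that at most $Cc_1M^2$ points are bad.

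We seek $A_1$ with real coefficients such that $H=A_1V_2/V_1$ is holomorphic on $B_{4r}$ and real at the bad points. These are at most $Cc_1M^2$ real linear conditions. So there is a solution with $\|A_1\|=1$ and $\deg A_1\le C\sqrt{c_1}M$.

Dividing by $V_1$ gives $|H|\le e^{C\sqrt{c_1}Mr}$ on $B_r$. At the lattice points of $B_r$ that are not bad, $|\operatorname{Im}H|\le|A_1|e^{-2Mr}\le e^{-Mr}$. Apply Lemma 3 to $e^{-C\sqrt{c_1}Mr}H$. For small $c_1$ we obtain $A_2\in\mathcal P_M$ with real coefficients and $|A_1V_2-A_2V_1|\le e^{-cMr}$ on $B_{cr}$.

For $A=A_1-iA_2$ we have $\|A\|\ge1$ and $AU_2-A^\#U_1=2i(A_1V_2-A_2V_1)$. It remains to normalize $A$. ∎

### 3.2 Approximants

Let $F,G$ satisfy (1). Below, the meaning of "large $L$" may depend on $F,G,t$.

**Definition 1.** An exponential polynomial $A$ with $\|A\|=1$ is an *$L$-approximant* if

$$|AG-A^\#F|\le e^{-L}\quad\text{on }B_{\sqrt L}.$$

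Let $d(L)$ be the least degree of an $L$-approximant.

An $L$-approximant is also an $L'$-approximant for every $L'\le L$.

**Theorem 5.** If $t\le c$, then $L$-approximants exist for all large $L$, and $d(L)\le Ct^{1/4}\sqrt L$.

*Proof.* For large $r$, Proposition 4 applies to $(U_1,U_2)=e^{-64tr^2}(F,G)$ with $M=(65t/c_1)^{1/2}r$. Put $L=c_1Mr/2$. For small $t$ we have $64tr^2\le L$ and $\sqrt L\le c_1r$. We thus obtain an $L$-approximant of degree at most $M\le Ct^{1/4}\sqrt L$. ∎

**Lemma 6.** Let $t\le c$ and let $L$ be large. Let $A,A'$ have norm one and degree at most $c\sqrt L$, and let $A$ be an $L$-approximant.

(a) If $A'$ is an $L$-approximant, then $\|[A,A']\|\le e^{-L/2}$.

(b) If $\|[A,A']\|\le e^{-L}$, then $A'$ is an $L/4$-approximant.

*Proof.* Put $r=\sqrt L/2$. Given $\eta>0$, we can choose $c$ so that $F,A,A'$ are bounded by $e^{\eta L}$ on $B_{8r}$. For large $L$, the maxima of $|F|$ and $|A|$ on $B_r$ are at least $e^{-\eta L}$, the latter by Lemma 2. Use (2) on $B_{2r}$ with $(U_1,U_2)=(F,G)$. For (a), divide by $F$ and apply Lemma 2. For (b), divide by $A$. In both cases the resulting bound is $e^{-L+C\eta L}$. ∎

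## 4 Counterexamples leave a trace in the zeros

In this section, $F,G$ satisfy (1) and $F\not\sim G$. Fix $\varepsilon\in(0,\frac12)$. We first choose a large absolute constant $K$, a power of two. Then we take $t$ small in terms of $K$ and $\varepsilon$. The constants $C,c$ do not depend on these choices.

### 4.1 Anchored zeros

For large $L$ we have $d(L)\ge\frac12$, since constant approximants for arbitrarily large $L$ would force $F\sim G$. By Theorem 5, $d(L)L^{-2/3}\to0$. So there are arbitrarily large powers of two $L_*$ such that

$$d(2^jL_*)\le2^{2j/3}d(L_*)\qquad(j\ge0).$$

Fix a sufficiently large such $L_*$ and put

$$L=K^9L_*,\qquad N=K^6d(L_*),\qquad R=\frac{L}{KN},\qquad s=\frac NR\le CK^4t^{1/2}. \tag{4}$$

Thus $s$ is as small as we wish, $L\le R^2$, and $R\to\infty$ with $L_*$.

Let $L_j=2^jL$, and let $J\ge1$ be the first index with $L_J\ge4R^2$. For $0\le j\le J$, let $A_j$ be an $L_j$-approximant of least degree. Then

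$$R\deg A_j\le2^{-j/3}L_j/K,\qquad\deg A_j\le Ct^{1/4}R. \tag{5}$$

We perturb the first approximant by a constant:

$$A=A_0+\gamma,\qquad|\gamma|=e^{-2L}.$$

The freedom to vary $\gamma$ will be used in Section 5.2 to handle clusters of zeros.

Define a measure $\nu$ on $B_{4R}$, counting zeros with multiplicity. Each zero of $A$ has mass $1/L$, each zero of $A_j$ with $1\le j\le J$ has mass $1/L_j$, and each zero of $F$ has mass $1/L_J$. Lemmas 1(a) and 2, together with (1) and (5), give $\nu(\mathbb C)\le C/K$. Set

$$V(z)=\int\log\frac{8R}{|z-y|}\,d\nu(y),\qquad\Omega=\{V>1/50\}.$$

Call a zero of $A$ *anchored* if it lies in a component of $\Omega$ that is contained in $B_{2R}$ and contains a zero of $F$.

**Proposition 7.** For every $\gamma$, at least $K^{-30}NR$ zeros of $A$, counted with multiplicity, are anchored.

*Proof.* Suppose not. We construct an $L_*$-approximant of degree less than $d(L_*)$.

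*Step 1: comparison outside $\Omega$.* On $B_{2R}\setminus\Omega$, Lemma 1(a) gives

$$|A|\ge e^{-L/40},\qquad|A_j|\ge e^{-L_j/40}\ \ (1\le j\le J),\qquad|F|\ge e^{-L_J/40}.$$

Telescope through the quotients $A_j^\#/A_j$. Use Lemma 6(a) and (5) for consecutive quotients, and Definition 1 for the last one. This yields

$$|A^\#/A-G/F|\le e^{-L/4}\quad\text{on }B_{2R}\setminus\Omega. \tag{6}$$

*Step 2: removing the other poles.* The measure $L_J\nu$ is the zero divisor of a monic polynomial of degree $n\le CR^2/K$, and $\Omega$ is a sublevel set of its modulus. By Cartan's lemma, $\Omega$ is covered by at most $n$ discs with total radius at most $CRe^{-cK}$. Hence there are circles $|z|=\rho\in(R,2R)$ and $|z|=\rho'\in(R/2,R)$ at distance at least $1/R$ from $\Omega$. A line meets $\partial\Omega$ at most $2n$ times, so $\partial\Omega$ has length at most $CR^3$.

Let $Q(z)=\prod(z-\zeta)/(4R)$, the product taken over the anchored zeros $\zeta\in B_\rho$. Its degree $m$ is less than $K^{-30}NR$, and $|Q|\le1$ on $B_{2R}$. Let $H$ be the Cauchy integral of $QA^\#/A$ over $|z|=\rho$.

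All poles of $QA^\#/A$ in $B_\rho$ lie in components of $\Omega$ on which $G/F$ is holomorphic. In Cauchy's formula we may therefore subtract $QG/F$ from the integrand on the boundaries of these components. By (6), $|QA^\#/A-H|\le CR^4e^{-L/4}$ on $|z|=\rho'$. The maximum principle gives

$$|AH-A^\#Q|\le e^{-L/5}\quad\text{on }B_{R/2}. \tag{7}$$

For $z_0\in B_{R/4}$, put $S=\|A(z_0+\cdot)\|\ge e^{-CNR}$. On $B(z_0,8C_0N)$, the functions $A$ and $A^\#$ are bounded by $Se^{CN^2}$. By (7), so is $AH$. Lemma 2 and division by $A$ now show that $|H|\le e^{CN^2}$ on $B_{R/4}$.

*Step 3: passing to a sublattice.* Put

$$q=\lceil K^{-7}s^{-1/2}\rceil,\qquad r=\frac R{40q},\qquad r'=2C_0qN,\qquad M=K^{-7}qN.$$

Up to absolute factors,

$$M^2\asymp K^{-28}NR,\qquad r'^2\asymp K^{-14}NR,\qquad Mr\asymp K^{-7}NR,\qquad r^2\asymp K^{14}NR.$$

By (7), $\big||H|-|Q|\big|\le e^{-L/10}$ at each point of $\Lambda\cap B_{R/4}$ where $|A|\ge e^{-L/10}$. By Lemma 1(c), there are at most $C(s+e^{-cK})R^2$ other lattice points in this disc. Some coset $\lambda_0+q\Lambda$, with $\lambda_0\in\Lambda$ and $|\lambda_0|\le4q$, contains at most $K^{-30}NR$ of them.

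Let a hat denote composition with $z\mapsto\lambda_0+qz$. On exponential polynomials this commutes with $\#$. The functions $(U_1,U_2)=e^{-CN^2}(\hat Q,\hat H)$ are bounded by one on $B_{8r}$, and

$$\max_{B_{r'}}|U_1|\ge e^{-CN^2}\Big(\frac{qr'}{4R}\Big)^m\ge e^{-K^{-29}NR}.$$

Proposition 4 gives $D\in\mathcal P_M$ with $\|D\|=1$ and $|DU_2-D^\#U_1|\le e^{-c_1Mr}$ on $B_{c_1r}$. Combine this with (7) and (2) on $B_{2r'}$, where $|\hat A|,|D|\le e^{Cr'^2}$. Dividing by $U_1$ and applying Lemma 2, we get

$$\|[\hat A,D]\|\le e^{-cK^{-7}NR}\|D\|. \tag{8}$$

*Step 4: returning to $\Lambda$.* The frequencies of $\hat A$ lie in $q\Lambda$. If we split $D$ according to the classes of its frequencies modulo $q\Lambda$, both sides of (8) split additively. So (8) holds for one nonzero part.

Divide this part by one of the functions $e_\mu$ occurring in it. The result is a multiple of $\hat{A'}$, where $\|A'\|=1$ and

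$$\deg A'\le2M/q=2d(L_*)/K.$$

Removing the hats changes the norms by factors of at most $e^{CqN}$, which are negligible. Since $K^{-7}NR=KL_*$, we obtain $\|[A_0,A']\|\le e^{-4L_*}$. By Lemma 6(b), applied at level $4L_*$, the function $A'$ is an $L_*$-approximant. This is a contradiction. ∎

### 4.2 The algebraic curve of an exponential polynomial

Let $\mathbb X=\mathbb C^2/\{(\lambda,\bar\lambda):\lambda\in\Lambda\}$, with its flat metric. The functions $x_j=e^{\pi(\bar\mu_jz-\mu_jw)}$ identify $\mathbb X$ with $(\mathbb C^*)^2$. The map $\xi=z-\bar w$ is well defined and proper on $\mathbb X$, and $\log|x_j|=\pi\operatorname{Re}(\bar\mu_j\xi)$.

A nonconstant $A=\sum c_\mu e_\mu\in\mathcal P_N$ is the restriction to $w=0$ of the Laurent polynomial

$$\tilde A(z,w)=\sum c_\mu e^{\pi(\bar\mu z-\mu w)}.$$

Let $Y=\{\tilde A=0\}\subset\mathbb X$. We call $A$ *smooth* if $d\tilde A\neq0$ on $Y$. A Laurent polynomial has finitely many critical values, so $A_0+\gamma$ is smooth for all but finitely many $\gamma$.

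A zero $\zeta\in B_{2R}$ of a smooth $A$ is *regular* if $Y$ contains the graph of a holomorphic function $z_\zeta(w)$, $|w|<1/5$, such that

$$z_\zeta(0)=\zeta,\qquad|z_\zeta(w)-\zeta|\le R\quad\text{for }|w|\le1/10.$$

Regular zeros are simple, and their graphs embed disjointly in $\mathbb X$.

**Lemma 8.** Let $A\in\mathcal P_N$ be smooth, and let $N,R,r\ge1$.

(a) The part of $Y$ on which $\xi$ lies in a given disc of radius $r$ has area at most $CNr$.

(b) A disc of radius $r$ contains at most $CNr$ regular zeros.

(c) At most $CN^2$ zeros of $A$ in $B_{2R}$, counted with multiplicity, are not regular.

*Proof.* (a) The area form is comparable to the sum of the area forms of $\log x_1$ and $\log x_2$. Each $x_j$ ranges in an annulus of logarithmic area at most $Cr$, and takes almost every value at most $CN$ times on $Y$.

(b) By Lelong's inequality, each graph has area at least $c$ within distance $1/10$ of $(\zeta,0)$. Apply (a).

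(c) The curve $Y$ is a finite union of punctured compact Riemann surfaces. At each puncture, $x_1$ or $x_2$ has a zero or a pole. The form $dw$ is a nonzero multiple of $\bar\mu_2\,dx_1/x_1-\bar\mu_1\,dx_2/x_2$. Since $\mu_1,\mu_2$ are independent over $\mathbb R$, it has a simple pole at every puncture. There, $w$ is a multiple of the logarithm of a local coordinate.

It follows that each component of $Y\cap\{|w|<1/5\}$ is relatively compact in $Y$, and hence is a finite branched cover of the disc. A component of degree $k\ge2$ contains at least $k-1\ge k/2$ zeros of $dw$, with multiplicity. These are the common zeros of $\tilde A$ and $\partial_z\tilde A$. By Bézout's theorem, all but $CN^2$ zeros of $A$ lie on graphs.

Suppose a graph through $\zeta\in B_{2R}$ violates the bound on $|z_\zeta-\zeta|$. Then it passes through the centres of $cR$ disjoint balls of radius $1/10$ in $\{|w|<1/5,\ |\xi|\le4R\}$. It therefore has area at least $cR$ in this region. By (a), there are at most $CN$ such graphs. ∎

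### 4.3 Patterns

Given $L,N,R,s$ as in (4), let $h$ be a power of two with $\sqrt R/2\le h\le L$. Put $\kappa=L/h$.

**Definition 2.** A *pattern of resolution* $h$ is a finite set $S\subset\mathbb C$, with positive integer weights $(k_y)_{y\in S}$, such that

$$\sum k_y\le R^2,\qquad\sum k_y^2\ge s^{1/4}\kappa^{1/2}NR,\qquad|S|\le p:=1+s^{1/5}\kappa^{-11/10}NR. \tag{9}$$

A smooth $A$ *realizes* the pattern if one can assign to each $y\in S$ a set of $k_y$ regular zeros of $A$ in $B(y,4e^{-h})$, with these sets pairwise disjoint.

A set of at most $R^2$ points supports at most $(eR^2/p)^{2p}$ patterns of resolution $h$. For small $s$ and large $R$,

$$2p\log\frac{eR^2}p\le C\log R+Cs^{1/5}\kappa^{-1/10}h\log\frac{e\kappa}s\le\varepsilon h. \tag{10}$$

We give the circle $|\gamma|=e^{-2L}$ its uniform probability measure.

**Proposition 9.** There is a pattern, of some resolution $h$, that consists of zeros of $F$ in $B_{2R}$ and is realized by $A_0+\gamma$ for a set of $\gamma$ of outer measure at least $e^{-L}$.

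*Proof.* The function $F$ has at most $R^2$ zeros in $B_{2R}$. By (10), they support at most $e^L$ patterns of all resolutions together. It thus suffices to find a pattern for each $\gamma$ for which $A=A_0+\gamma$ is smooth.

Put $\theta=K^{-30}$. By Proposition 7 and Lemma 8(c), at least $\theta NR/2$ zeros of $A$ are both anchored and regular. Define

$$V_\eta(\zeta)=\int\log\frac{8R}{\max(\eta,|\zeta-y|)}\,d\nu(y).$$

Let $\zeta$ be such a zero, and let $\eta$ be its distance to the zeros of $F$ in $B_{2R}$. Each circle $|z-\zeta|=r<\eta$ meets $\Omega$. Therefore

$$\int\log\frac{8R}{\big|r-|\zeta-y|\big|}\,d\nu(y)\ge\frac1{50}.$$

Averaging over $r\in(0,\eta)$ gives $V_\eta(\zeta)\ge1/50-C/K\ge1/60$. This also holds if $\eta=0$.

For most $\zeta$, the coarse scales contribute little to this bound. By convexity and Lemma 8(b),

$$\sum_{\zeta\text{ regular}}\exp\frac{V_1(\zeta)}{2\nu(\mathbb C)}\le\sup_{y\in B_{4R}}\sum_{\zeta\text{ regular}}\Big(\frac{8R}{\max(1,|\zeta-y|)}\Big)^{1/2}\le CNR.$$

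So $V_1(\zeta)>1/400$ for at most $Ce^{-cK}NR$ regular zeros. Likewise $\sum_\zeta\nu(B(\zeta,1))\le CN$, so $\sqrt R\,\nu(B(\zeta,1))>1/400$ for at most $CN\sqrt R$ of them. After discarding both kinds, at least $\theta NR/4$ zeros remain. They satisfy $\eta<e^{-\sqrt R}$ and

$$\int_{\sqrt R}^{\log(1/\eta)}\nu(B(\zeta,e^{-x}))\,dx\ge\frac1{100}.$$

Each remaining zero admits a resolution $h=L/\kappa$ with

$$\eta\le e^{-h},\qquad h\,\nu(B(\zeta,e^{-h}))\ge c\kappa^{-1/10}. \tag{11}$$

Indeed, if $\eta\le e^{-L}$, take $h=L$ and use $\nu(\{\zeta\})\ge1/L$. Otherwise split the integral dyadically, and use the convergence of $\sum\kappa^{-1/10}$ over powers of two. By the same convergence, a single $\kappa$ works for at least $c\theta\kappa^{-1/10}NR$ zeros.

Among these zeros choose a maximal $3e^{-h}$-separated set of centres. By (11) and $\nu(\mathbb C)\le C/K$, there are at most $C\kappa^{-9/10}NR$ centres. Group the zeros by a nearest centre, and attach to each centre a zero $y\in B_{2R}$ of $F$ within distance $e^{-h}$. The points $y$ are distinct. Let $k_y$ be the size of the corresponding group.

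Discard the groups with $k_y<k_0:=c\theta\kappa^{4/5}$. For small $c$, at least half of the zeros remain. Consequently,

$$\sum k_y^2\ge c\theta^2\kappa^{7/10}NR\ge s^{1/4}\kappa^{1/2}NR.$$

A minimal subfamily whose sum is at least the right side has at most $1+s^{1/4}\kappa^{1/2}NR/k_0^2\le p$ members. It is the required pattern. ∎

## 5 On recovering the lattice from the zeros

### 5.1 Zeros that are matched by a dilation

We next show that a dilation cannot carry many zeros of one exponential polynomial to zeros of another.

**Lemma 10.** Let $A,A'\in\mathcal P_N$ be smooth, let $Y$ be the curve of $A$, and let $R\ge C$ and $\delta\in\mathbb C\setminus\{0\}$. For $(z,w)\in Y$, let $n(z,w)$ be the number of zeros of $\tilde A'(z+\cdot\,,w)$ in the disc of radius $|\delta|R^{22}$ about $0$. Put

$$I=\int_{Y\cap\{|\xi|\le5R\}}n\ d\,\mathrm{area}.$$

If $C\le\Theta\le R^{9/10}$, then at most

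$$C(\Theta N^2+I/\Theta)$$

pairs of regular zeros $\zeta$ of $A$ and $\zeta'$ of $A'$ satisfy $|\zeta'-(1+\delta)\zeta|\le|\delta|$.

*Proof.* Let $Z$ be the normalization of the analytic curve

$$\{(z,w,u)\in Y\times\mathbb C:\tilde A'(z+\delta u,w)=0\}.$$

The map $(\xi,u)$ is proper on $Z$. The function $\Xi=u-\xi$ is harmonic on $Z$, because locally $\Xi=\phi+\bar w$ with $\phi=u-z$ holomorphic. Put

$$\rho=(1+|\Xi|^2)^{1/2},\qquad\psi=\Theta\log(\Theta+\rho).$$

We compute in a local coordinate and denote complex derivatives by dots. The singular values of $D\Xi$ are $\big||\dot\phi|\pm|\dot w|\big|$, and $|\nabla\rho|$ is at most the larger one. Hence $b^2:=\rho\Delta\rho=|\nabla\Xi|^2-|\nabla\rho|^2$ satisfies $|\nabla\rho|\le b+2|\dot w|$. By Cauchy–Schwarz,

$$|\nabla\rho|^2\le(\rho+\Theta)\big(b^2/\rho+4|\dot w|^2/\Theta\big).$$

It follows that

$$\Delta\psi=\frac{\Theta}{\Theta+\rho}\Big(\frac{b^2}\rho-\frac{|\nabla\rho|^2}{\Theta+\rho}\Big)\ge-\frac{4|\dot w|^2}\Theta. \tag{12}$$

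Where $|\Xi|\le3$, we have $|\nabla\rho|^2\le\frac9{10}|\nabla\Xi|^2$. There the same formula gives $\Delta\psi\ge c(|\dot\phi|^2+|\dot w|^2)$.

We compare $\psi$ with

$$\chi=\Theta\log(1+|u|^2)+\Theta(\log R)\big(|\xi|^2/R^2-20\big).$$

For large $R$,

$$Z_0:=\{|\xi|\le4R,\ |\Xi|\le3\}\subset\{\psi>\chi\}\subset\{|\xi|\le5R,\ |u|\le R^{22}\}.$$

The first inclusion holds because $\chi<0$ on $Z_0$. The second follows from $\psi\le\Theta\log(1+|u|)+\Theta\log(R+|\xi|)$.

Thus $\{\psi>\chi\}$ is relatively compact. Green's formula, applied at regular values of $\psi-\chi$ tending to zero, gives

$$\int_{\{\psi>\chi\}}\Delta\psi\le\int_{\{\psi>\chi\}}\Delta\chi .$$

Moreover,

$$\Delta\chi=\frac{4\Theta|\dot u|^2}{(1+|u|^2)^2}+\frac{4\Theta\log R}{R^2}\big(|\dot z|^2+|\dot w|^2\big).$$

By Bézout's theorem, $u$ takes almost every value at most $CN^2$ times on $Z$. The integral of $|\dot z|^2+|\dot w|^2$ over $\{\psi>\chi\}$ is at most $I$. Using (12) and $\Theta^2\log R\le R^2$, we conclude that

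$$\int_{Z_0}\big(|\dot\phi|^2+|\dot w|^2\big)\le C(\Theta N^2+I/\Theta). \tag{13}$$

Each pair $(\zeta,\zeta')$ in the statement gives a sheet of $Z$ over $|w|<1/10$, namely

$$z=z_\zeta(w),\qquad u=\big(z_{\zeta'}(w)-z_\zeta(w)\big)/\delta.$$

These sheets are disjoint. On each of them $|\xi|\le4R$ and $|\phi(0)|\le1$. The part where $|w|^2+|\phi(w)-\phi(0)|^2<1/100$ therefore lies in $Z_0$. By Lelong's inequality for the graph of $\phi$, it contributes at least $\pi/100$ to (13). ∎

### 5.2 Answering Question 1

**Theorem 11 (Main result).** For every $\varepsilon>0$ there is $a_0>0$ with the following property. For every $f\in L^2(\mathbb R)$ and every lattice $\Lambda\subset\mathbb C$ generated by two vectors of length at most one, the set

$$\{a\in\mathbb C:0<|a|<a_0,\ f\in\mathfrak C(a\Lambda)\}$$

has Hausdorff dimension at most $\varepsilon$.

*Proof.* Take a reduced basis $v_1,v_2$ of $\Lambda$. Then $|v_1|\le|v_2|\le1$, and the angle between them lies in $[\pi/3,2\pi/3]$. Replace $v_1$ by an integer multiple of length between $|v_2|$ and $2|v_2|$. This gives a sublattice $b\Lambda_0$, with $\Lambda_0$ normalized and $0<b\le\sqrt2$. Passing to a sublattice only enlarges $\mathfrak C$, so we may assume that $\Lambda$ is normalized.

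By Jensen's formula, the zero signal is determined on $a\Lambda$ when $|a|<1$. So let $f\ne0$. It suffices to prove the bound $3\varepsilon$ for $\varepsilon<1/2$ and for parameters in an annulus $a_1\le|a|<a_0$, with $a_1>0$ arbitrary. Choose $a_0$ so that $t=\pi a_0^2/2$ is as small as Section 4 and the estimate below require.

Let $a$ be exceptional. Proposition 9 gives parameters $(L,N,h)$ and a pattern $(S,(k_y))$, with $h$ arbitrarily large. We call $(L,N,h)$, together with the weighted set $aS$, a *label* of $a$.

The set $aS$ consists of zeros of the fixed function $\mathcal Bf$ in $B_{2a_0R}$. For large $R$ there are at most $R^2$ such zeros. For given $h$ we have $\sqrt h\le R\le4h^2$, so there are at most $Ch^5$ choices of $(L,N)$. By (10), there are at most $Ch^5e^{\varepsilon h}$ labels of a given large resolution $h$.

*Claim.* Let $h$ be large. Suppose that $a$ and $a'$ share a label of resolution $h$, and that $\delta=a/a'-1$ satisfies $|\delta|\le e^{-\varepsilon h}$. Then $|\delta|<12e^{-h}$.

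Suppose instead that $|\delta|\ge12e^{-h}$. Let $A_0,A_0'$ be the approximants belonging to $a,a'$. Choose $\gamma$ so that $A=A_0+\gamma$ realizes the pattern of $a$. Let $Y_0$ be the part of its curve on which $|\xi|\le5R$. By Lemma 8(a), its area $\sigma$ is at most $CNR$.

For every $v\in\mathbb C$, the mean of $(e^{-2L}/|v+\gamma'|)^{1/2}$ over $|\gamma'|=e^{-2L}$ is at most $C$. By convexity and Markov's inequality,

$$\int_{Y_0}\log^+\frac{e^{-2L}}{|\tilde A_0'+\gamma'|}\,d\,\mathrm{area}\le4L\sigma \tag{14}$$

outside a set of $\gamma'$ of measure at most $Ce^{-2L}<e^{-L}$. By Proposition 9, we can choose $\gamma'$ so that (14) holds and $A'=A_0'+\gamma'$ realizes the pattern of $a'$.

For $(z,w)\in Y_0$, the function $\tilde A'(z+\cdot\,,w)$ is bounded by $e^L$ on the unit disc. Also $|\delta|R^{22}\le e^{-\varepsilon h/2}$. In the notation of Lemma 10, Jensen's formula gives

$$\frac{\varepsilon h}2\,n(z,w)\le3L+\log^+\frac{e^{-2L}}{|\tilde A'(z,w)|}.$$

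By (14), $I\le C\varepsilon^{-1}\kappa NR$. Take $\Theta=(\kappa/s)^{1/2}$. This is admissible because $s^{-1/2}\le\Theta\le(2K)^{1/2}R^{3/4}$. Lemma 10 bounds the number of matched pairs by

$$C\varepsilon^{-1}s^{1/2}\kappa^{1/2}NR.$$

On the other hand, the pattern of $a'$ is the pattern of $a$ dilated by $1+\delta$. If $\zeta$ is assigned to $y$ and $\zeta'$ to $(1+\delta)y$, then

$$|\zeta'-(1+\delta)\zeta|\le12e^{-h}\le|\delta|.$$

By (9), there are at least $s^{1/4}\kappa^{1/2}NR$ matched pairs. This is a contradiction when $s$ is small in terms of $\varepsilon$, and the claim follows.

Divide the annulus into $O(e^{2\varepsilon h})$ pieces on which $|a/a'-1|\le e^{-\varepsilon h}$. By the claim, the parameters with a label of resolution $h$ are covered by $O(h^5e^{3\varepsilon h})$ sets of diameter at most $12e^{-h}$. Every exceptional parameter is covered for infinitely many $h$. For $\beta>3\varepsilon$, the series $\sum_hh^5e^{(3\varepsilon-\beta)h}$ converges. So the exceptional set has zero $\beta$-dimensional Hausdorff measure. ∎

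**Corollary 12.** There is an absolute constant $a_0>0$ such that the following hold.

(a) Every $f\in L^2(\mathbb R)$ is determined on $a\mathbb Z^2$ for almost every $a\in(0,a_0)$.

(b) Every $f\in L^2(\mathbb R)$ is determined on $v_1\mathbb Z+v_2\mathbb Z$ for almost every pair $(v_1,v_2)$ with $|v_1|,|v_2|<a_0$. It is also determined on almost every rotation of any one such lattice.

(c) Every $f\in L^2(\mathbb R^d)$ is determined on $a_1\mathbb Z^2\times\dots\times a_d\mathbb Z^2$ for almost every $(a_1,\dots,a_d)\in(0,a_0)^d$. Here the window is the Gaussian on $\mathbb R^d$, and the $j$-th factor lies in the $(x_j,\omega_j)$-plane.

*Proof.* Take $\varepsilon=1/2$ in Theorem 11, with $a_0\le1/2$. The exceptional set then has length zero on every line and every circle. The exceptional sets in (b) and (c) are projections of Borel sets, hence measurable. Parts (a) and (b) follow, the latter by Fubini's theorem.

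For (c), let $F=\mathcal Bf$ on $\mathbb C^d$. Fix all parameters except $a_j$. Freezing the other variables at lattice points gives countably many functions of $z_j$ in the Fock space. For almost every $a_j$, part (a) applies to all of them. By Fubini's theorem, this holds for all $j$ at once, for almost every $(a_1,\dots,a_d)$.

Suppose that $G=\mathcal Bg$ has the same modulus as $F$ on such a lattice. Then $F\partial_jG-G\partial_jF$ vanishes whenever the variables other than $z_j$ are lattice points. This function is $O((1+|z|)e^{\pi|z|^2})$. Jensen's formula, applied in one variable at a time, shows that it vanishes identically. The same argument shows that no nonzero Fock function vanishes on the whole lattice. So either $F=G=0$, or $G/F$ is a constant of modulus one. ∎

### 5.3 Discussion of Theorem 11

1. *"Almost every" cannot be replaced by "every sufficiently small".* We iterate the multipliers of [1]; compare also [5]. Let $(a_j)_{j\ge1}$ be dense in $(0,1)$, and let $0<\eta<1$. Choose $\gamma_j>0$ so that
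$$\log\big(1+\gamma_je^{\pi|z|/a_j}\big)\le\eta2^{-j}(1+|z|^2)\qquad(z\in\mathbb C).$$
Then $F=\prod_j(1+i\gamma_je^{\pi z/a_j})$ lies in the Fock space. Changing the sign of one $\gamma_j$ gives an inequivalent Fock function with the same modulus on $a_j\mathbb Z^2$. So $\mathcal B^{-1}F$ has a dense set of exceptional meshes. As $\eta\to0$, this signal tends to the Gaussian.

2. *The exceptional set must depend on the signal,* since every lattice has counterexamples. The threshold $a_0$ does not depend on it. No concentration, smoothness or stability of $f$ is assumed, and its Gabor transform may have multiple or clustered zeros.

3. *Some bound on the mesh is necessary.* For $a>1$, a nonzero Fock function vanishes on $a\mathbb Z^2$, so every signal is a counterexample there. Our proof gives a very small $a_0$, which we have not computed. We do not determine the optimal value, nor whether the exceptional set always has dimension zero. The theorem concerns uniqueness and gives no stability estimate.

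## References

[1] R. Alaifari, F. Bartolucci, S. Steinerberger, M. Wellershoff, *On the connection between uniqueness from samples and stability in Gabor phase retrieval*, arXiv:2205.07013.

[2] R. Alaifari, M. Wellershoff, *Phase retrieval from sampled Gabor transform magnitudes: counterexamples*, J. Fourier Anal. Appl. 28, article 9.

[3] P. Grohs, L. Liehr, *On foundational discretization barriers in STFT phase retrieval*, J. Fourier Anal. Appl. 28 (2022), article 39.

[4] P. Grohs, L. Liehr, *Non-uniqueness theory in sampled STFT phase retrieval*, arXiv:2207.05628.

[5] M. Wellershoff, *Phase retrieval of entire functions and its implications for Gabor phase retrieval*, arXiv:2202.03733.

[6] P. Grohs, L. Liehr, *Injectivity of Gabor phase retrieval from lattice measurements*, Appl. Comput. Harmon. Anal. 62 (2023), 173–193.

[7] P. Grohs, L. Liehr, M. Rathmair, *Multi-window STFT phase retrieval: lattice uniqueness*, J. Funct. Anal. 288 (2025), 110733.

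[8] W. Sun, M. Zhou, *Sampling density for multi-window STFT phase retrieval*, arXiv:2611.04877.

[9] P. Grohs, L. Liehr, M. Rathmair, *Phase retrieval in Fock space and perturbation of Liouville sets*, arXiv:2308.00385.

[10] J. de Dios Pont, J. Greilhuber, L. Liehr, M. A. Taylor, *Phase retrieval from a uniformly discrete point set*, arXiv:2609.28341.

[11] M. Wellershoff, *On a dense set of functions determined by sampled Gabor magnitude*, arXiv:2507.14556.

[12] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[13] A. A. Gonchar, *A local condition of single-valuedness of analytic functions*, Math. USSR-Sb. 18 (1972), 151–167.

[14] M. Passare, H. Rullgård, *Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope*, Duke Math. J. 121 (2004), 481–507.

[15] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[16] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.
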